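# Universality of Expected Residual Minimization for Traffic Equilibrium under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** The expected residual minimization (ERM) model of traffic equilibrium is known to have a nonempty and bounded solution set. We determine how far this result can be improved. For the min function, BPR travel times of any fixed integer degree $p\ge2$ and finitely many scenarios, the sets of flows that the model can predict on $n$ links are exactly the nonempty compact semialgebraic subsets of $R^n_+$. Each occurs in a planar network with many origin-destination pairs, deterministic demand and two scenarios with arbitrarily close capacities. For such networks, the decision version of ERM is complete for the existential theory of the reals, and Hölder error bounds can require exponentially small exponents. For the Fischer–Burmeister function and its penalized version, every nonempty compact subset of $R^n_+$ is a Hausdorff limit of predicted sets.

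**Keywords** Stochastic nonlinear complementarity problem · Expected residual minimization · Traffic equilibrium · Semialgebraic set · Existential theory of the reals

## 1 Introduction

We study the *stochastic nonlinear complementarity problem* (SNCP)

$$x\ge0,\quad F(x,\omega)\ge0,\quad x^TF(x,\omega)=0,\quad \omega\in\Omega,$$

in the form used by Zhang and Chen [1] for traffic equilibrium under uncertainty:

$$x=\begin{pmatrix}h\\u\end{pmatrix},\qquad F(x,\omega)=\begin{pmatrix}C(h,\omega)-\Gamma^Tu\\ \Gamma h-d(\omega)\end{pmatrix}.\tag{1}$$

Here $h$ lists the route flows, while $u$ and $d$ list the travel costs and demands of the origin-destination (OD) pairs. The matrices $\Gamma$ and $\Delta$ record the incidence of routes with OD pairs and with links. The link flows are $v=\Delta h$, and the route costs are $C(h,\omega)=\Delta^Tt(\Delta h,\omega)$. We speak of a *BPR network of degree $p$* if

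$$t_a(v,\omega)=t_a^0\Big(1+0.15\Big(\frac{v_a}{c_a(\omega)}\Big)^p\Big),\qquad t_a^0>0,\quad c_a(\omega)>0,\tag{2}$$

where $p$ is a positive integer. The experiments in [1] use the customary value $p=4$.

The *expected residual minimization* (ERM) formulation of Chen and Fukushima [2] is

$$\min_{x\ge0}\ f_i(x):=E\Big[\sum_j\phi_i(x_j,F_j(x,\omega))^2\Big].\tag{3}$$

As in [1], $\phi_i$ is one of three functions:

(i) the min function $\phi_1(a,b)=\min(a,b)$;

(ii) the Fischer–Burmeister (FB) function $\phi_2(a,b)=a+b-\sqrt{a^2+b^2}$;

(iii) the penalized FB function $\phi_3(a,b)=\lambda\phi_2(a,b)+(1-\lambda)a_+b_+$, with $\lambda\in(0,1)$.

Let $H_i$ be the set of flows $h$ such that $(h,u)$ is a global solution of (3) for some $u$. Given $n$ marked links, let $\pi(h)\in R^n_+$ be the vector of their flows. We call $\pi(H_i)$ the *predicted set*.

Zhang and Chen proved that the map (1) is a stochastic $R_0$ function, and deduced that the solution set of (3) is nonempty and bounded. Results of the same kind are known for linear problems [3, 4] and tensor problems [5], and the traffic model was developed further in [6]. The possible nonconvexity of ERM is well recognized [7], and other residuals give convex problems for certain affine maps [8, 9]. To our knowledge, it has not been determined which solution sets occur in the traffic model. Since every scenario has a unique equilibrium link flow, one might expect the predicted set to be a point, or at least finite or connected.

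We prove the following for every fixed integer $p\ge2$.

- With the min function and finite $\Omega$, the predicted sets are exactly the nonempty compact semialgebraic sets in $R^n_+$. Planar networks with two scenarios suffice, and the same network works for a whole range of distributions (Theorem 3.1 and Corollary 3.1).
- Deciding whether $\min f_1$ is at most a given number is $\exists\mathbb R$-complete, and deciding whether the link flows minimizing $f_1$ are nonunique is $\exists\mathbb R$-hard (Theorem 4.1).
- A Hölder error bound for $f_1$ can require an exponent exponentially small in the number of OD pairs (Example 4.1).
- With $\phi_2$ or $\phi_3$, the predicted sets are dense among the nonempty compact subsets of $R^n_+$ (Theorem 4.2).

Both uncertainty and nonlinearity are needed for the first statement. One scenario gives a single point, and $p=1$ gives a finite set.

Universality theorems go back to Mnëv [10]. The closest in form are those of Datta [11] for Nash equilibria and of Abrahamsen, Adamaszek and Miltzow [12] for art galleries. From this literature we take the standard device of breaking a polynomial system into elementary equations; see also [13]. The difficulty specific to (3) is that a zero residual forces a unique link flow. The optimal residual must therefore be positive and yet exactly constant along the prescribed set. We achieve this by making the positive part of the objective depend on the encoding flows only through their power sums.

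Section 2 gives the necessary conditions and introduces our networks. Section 3 proves the universality theorem. Section 4 treats complexity, error bounds and the two FB functions.

We write $\langle l,m\rangle=\{l,\dots,m\}$, $z_+=\max(z,0)$, and $\|\cdot\|$ for the Euclidean norm. A set is *semialgebraic* if it is defined by a finite Boolean combination of real polynomial inequalities. The following assumption is in force throughout.

**Assumption A1** Every OD pair has positive demand and at least one route. If $\Omega$ is finite, each scenario has positive probability.

## 2 Solution Set of ERM for BPR Networks

We begin with the restrictions that every predicted set obeys.

**Proposition 2.1** *Consider a BPR network of degree $p$ with finite $\Omega$, and let $i\in\langle1,3\rangle$.*

(i) *The set $\pi(H_i)$ is nonempty, compact and semialgebraic.*

(ii) *If $\Omega$ is a singleton, then so is $\pi(H_i)$.*

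(iii) *If $p=1$, then $\pi(H_1)$ is finite.*

*Proof* (i) The continuous function $f_i$ is coercive on the nonnegative orthant by [1, Remark 3.1 and (4)]. It is also semialgebraic. Hence its set of minimizers is nonempty and compact, and is semialgebraic by the Tarski–Seidenberg theorem [14]. Linear images inherit these properties.

(ii) The terms involving $\Gamma$ cancel in

$$(x-x')^T(F(x,\omega)-F(x',\omega))=\sum_a(v_a-v_a')(t_a(v,\omega)-t_a(v',\omega)),\tag{4}$$

and the right side is positive unless $v=v'$. A Wardrop equilibrium exists [15], so the minimizers of $f_i$ are the solutions of the complementarity problem. For two such solutions, the left side of (4) is nonpositive.

(iii) For each $j$ and $\omega$, choose which of $x_j$ and $F_j(x,\omega)$ attains the minimum. These choices cover the orthant by finitely many polyhedra. On each, $f_1$ is a positively weighted sum of squares of the chosen affine functions. By strict convexity of the square, these functions take the same values at any two minimizers $x,x'$ in that polyhedron.

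Fix $\omega$. For every $j$ we then have $x_j=x_j'$ or $F_j(x,\omega)=F_j(x',\omega)$. Thus (4) vanishes and $v=v'$. □

### 2.1 Grid Networks

From now on, fix an integer $p\ge2$ and numbers $\theta\in(0,1)$, $\delta\in(0,1]$. The random factor is a scalar $\omega\in[-1,1]$. We call its distribution *admissible* if its variance $\sigma^2$ is at least $\delta$. The distribution with two equally likely scenarios $\omega=\pm1$ has $\sigma=1$ and is always admissible. Put

$$c(\omega)=\Big(\frac{1-\omega}2+\frac{1+\omega}2\,\theta^{-p}\Big)^{-1/p}\in[\theta,1].$$

Given $\alpha>0$, we specify a link $a$ by a real *weight* $\gamma_a$:

- If $\gamma_a=0$, then $c_a(\omega)=1$ and $t_a^0=\alpha$.
- If $\gamma_a\ne0$, then $c_a(\omega)=c(\operatorname{sign}(\gamma_a)\omega)$ and $t_a^0=2|\gamma_a|/(0.15(\theta^{-p}-1))$.

In both cases, (2) is affine in $\omega$ with slope $\gamma_av_a^p$.

**Definition 2.1** A *grid network* has $m\ge2$ rows and an even number of columns, grouped into adjacent *pairs*. Its links are:

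- *junction links* $(i,j)^-\to(i,j)^+$, one for each row $i$ and column $j$;
- *connecting links* $(i,j)^+\to(i,j+1)^-$ and $(i,j)^+\to(i+1,j)^-$ of weight zero, whenever the head exists;
- *entry links* $o_j\to(1,j)^-$, one for each column.

Each pair of columns has coefficients $(\gamma_0,\gamma_1,\dots,\gamma_m)$. In its first column, the entry link has weight $-\gamma_0$ and the junction link in row $i$ has weight $\gamma_i$. Its second column has the opposite weights.

The OD pairs, called *trips*, have deterministic demands. Every column has a *column trip* from $o_j$ to $(m,j)^+$. Every other trip is a *row trip* from some $(i,j)^-$ to some $(i,j')^+$, passing through one or more complete pairs of columns.

A grid network is planar and acyclic. Row and column indices never decrease along a path, so each trip has exactly one path. We use the index $r$ for both the trip and its route. In every scenario, the unique Wardrop flow is $h=d$.

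Each route contains a connecting link, so $C_r(h,\omega)\ge\alpha$. Moreover,

$$C_r(h,\omega)=\bar C_r(h)+(\omega-E[\omega])g_r(h),\qquad g_r(h)=\sum_{a\in r}\gamma_av_a^p,$$

where $\bar C_r(h)=E[C_r(h,\omega)]$. For a column trip with flow $y$,

$$g_r(h)=\pm\Big(\sum_{i=1}^m\gamma_i(X_i+y)^p-\gamma_0y^p\Big),\tag{5}$$

where $X_i$ is the total flow of the row trips crossing that column in row $i$. The opposite weights give the following cancellation:

$$\text{if the two columns of each pair carry equal flows, then } g_r(h)=0\text{ for every row trip.}\tag{6}$$

Finally, $f_1=\sum_r\rho_r$, where

$$\rho_r=\min(u_r,h_r-d_r)^2+E[\min(h_r,C_r(h,\omega)-u_r)^2].$$

**Lemma 2.1** *Let the distribution be admissible and $(h,u)\ge0$. Let $T>0$, $\beta=\sqrt{T/\delta}$ and $\alpha\ge8\beta$.*

(i) *If $u_r=\bar C_r(h)$, then $\rho_r\le(h_r-d_r)^2+\sigma^2g_r(h)^2$.*

(ii) *If $\rho_r\le T$, then $\rho_r\ge(h_r-d_r)^2$.*

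(iii) *If $\rho_r\le T$ and $d_r\ge7\beta$, then $\rho_r\ge(h_r-d_r)^2+\sigma^2g_r(h)^2$.*

*In particular, $\rho_r=0$ implies $h_r=d_r$ and $g_r(h)=0$.*

*Proof* We drop the index $r$ and note that $\sqrt T\le\beta$. Part (i) follows from $|\min(a,b)|\le|b|$ for $a\ge0$.

(ii) The claim is clear if $h-d\le u$. Otherwise $h>d$ and $u\le\beta$, so $C-u\ge7\beta$. Then $T\ge\rho\ge\min(h,7\beta)^2$. This minimum must equal $h$, and hence $\rho\ge h^2\ge(h-d)^2$.

(iii) From $h-d\ge\min(u,h-d)\ge-\beta$ we get $h\ge6\beta$. The function $X(\omega)=C(h,\omega)-u$ is affine on $[-1,1]$ with slope $g$. Let $A=\{\omega:X(\omega)\le h\}$. Then

$$E[X^21_A]\le T,\qquad \mathcal P(A^c)\le T/h^2\le\delta/36.$$

Let $\omega'$ be an independent copy of $\omega$. Since $(\omega-\omega')^2\le4$,

$$4T\ge E[(X(\omega)-X(\omega'))^21_{A\times A}]\ge g^2\big(2\sigma^2-8\mathcal P(A^c)\big)\ge\delta g^2.$$

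Thus $|g|\le2\beta$. As $\mathcal P(A)\ge1/4$, some $\omega\in A$ has $|X(\omega)|\le2\beta$. It follows that $|X|\le6\beta\le h$ on $[-1,1]$, and that $u=C-X\ge2\beta>\sqrt T$. Both minima in $\rho$ are therefore attained by their second arguments. Hence

$$\rho=(h-d)^2+E[X^2]\ge(h-d)^2+\sigma^2g^2.$$

For the last assertion, apply (iii) with $T$ sufficiently small. □

### 2.2 Basic Systems

By (5), a column with demand 1 and zero residual imposes a linear equation on the numbers $(X_i+1)^p$. This suggests the following normal form.

**Definition 2.2** A *basic system* in $z\in R^N_+$ consists of finitely many *additions* $z_i+z_j=z_k$ and *power equations* $\sum_j\gamma_j(z_j+1)^p=\gamma_0$.

**Lemma 2.2**

(i) *Every system of quadratic equations in $z\in R^n_+$ can be rewritten as a basic system with additional variables. The additions and one power equation define these variables as affine functions of $z$, with values in $[0,2\max_iz_i+p]$. After substitution, the other power equations become the given equations. For rational data, the construction is rational and takes polynomial time.*

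(ii) *For every nonempty compact semialgebraic $K\subset R^n_+$, there is a basic system whose solution set is mapped homeomorphically onto $K$ by its first $n$ coordinates.*

*Proof* (i) Introduce the constant 1 as a variable $e$ with $(e+1)^p=2^p$. For every product $z_iz_j$ with $i\neq j$ that occurs, introduce $z_i+z_j$ by an addition. For each $s$ among the original variables and these sums, introduce $s+1,\dots,s+p$ by additions.

By the Vandermonde determinant, the polynomials $(s+l+1)^p$, $l\in\langle0,p\rangle$, form a basis of the rational polynomials of degree at most $p$. In particular, their span contains $s$ and $s^2$. Since $2z_iz_j=(z_i+z_j)^2-z_i^2-z_j^2$, each given equation becomes a power equation.

(ii) A closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities [14, Theorem 2.7.2]. Write $K=\bigcup_i\{z:\chi_{ij}(z)\ge0\text{ for all }j\}$, and introduce nonnegative variables satisfying

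$$s_{ij}^+-s_{ij}^-=\chi_{ij}(z),\qquad s_{ij}^+s_{ij}^-=0,\qquad \prod_i\sum_js_{ij}^-=0.$$

The first two equations force $s^\pm_{ij}=(\pm\chi_{ij}(z))_+$, and the third then says that $z\in K$. Introduce variables for monomials, one multiplication at a time, to make the system quadratic, and apply (i). Every added variable is a uniquely determined, nonnegative, continuous function of $z$. □

## 3 Universality of the ERM-SNCP Model

We will represent variables by the flows of row trips with demand 1. Such a flow $\xi$ incurs the residual $(\xi-1)^2$, which favors some solutions of a basic system over others. We first remove this preference.

### 3.1 Balancing the Demand Residual

Fix an integer $B\ge1$. The next lemma attaches auxiliary flows to any $\xi_0\in[0,B]$ so that the first $p$ power sums take prescribed values.

**Lemma 3.1** *There are positive integers $w_1,\dots,w_p$, a rational point $P^\circ\in R^p$ and a compact neighborhood $V$ of $P^\circ$ with the following property. For all $P\in V$ and $\xi_0\in[0,B]$, the system*

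$$\xi_0^k+\sum_{i=1}^pw_is_i^k=P_k,\qquad k\in\langle1,p\rangle,\tag{7}$$

*has exactly one solution $s\in R^p_+$. This solution is continuous in $\xi_0$.*

*Proof* Put $\tau=4p$, $w_i=\tau^{p^2-i^2}$ and $\Lambda_k=B^k\tau^{p^2+k^2}$. Let $P^\circ_k=\frac78\Lambda_k$ and $V=\prod_k[\frac34\Lambda_k,\Lambda_k]$. The substitution $s_i=B\tau^{2i}\zeta_i$ turns (7) into

$$\zeta_k^k=\frac{P_k-\xi_0^k}{\Lambda_k}-\sum_{i\ne k}\tau^{-(k-i)^2}\zeta_i^k.\tag{8}$$

Every nonnegative solution lies in $[0,1]^p$. On this cube, the right side of (8) lies between $\frac34-\frac p\tau=\frac12$ and 1.

Taking $k$th roots defines a map of the cube into itself whose fixed points are the solutions. Each partial derivative of this map has absolute value at most $2/\tau$. It is therefore a contraction in the maximum norm with constant $1/2$, uniformly in $\xi_0$. Its fixed point is unique and continuous in $\xi_0$. □

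Let $q=1+\sum_iw_i$. For $\xi\in R^q_+$, let $P(\xi)$ be the vector of power sums $\sum_j\xi_j^k$, $k\in\langle1,p\rangle$. Define

$$J(P)=P_2-2P_1+q,\qquad S(P,y)=qy^p+\sum_{k=1}^p\binom pkP_ky^{p-k}.$$

Both functions are affine in $P$, and

$$J(P(\xi))=\sum_j(\xi_j-1)^2,\qquad S(P(\xi),y)=\sum_j(\xi_j+y)^p.\tag{9}$$

In particular, $J(P^\circ)\ge0$ by Lemma 3.1.

Fix an integer $T\ge J(P^\circ)+1$, put $\beta=\sqrt{T/\delta}\ge1$, and choose distinct integers $Y_1,\dots,Y_p\ge8\beta$. Let $\mathcal B\subset R^p$ be a closed ball containing $V$ and every $P(\xi)$ with $J(P(\xi))\le T$. Set

$$Q=\mathcal B\times\prod_{k=1}^p[Y_k-2\beta,Y_k+2\beta].$$

For parameters $L$, $D_k$ and $\eta_k$, define

$$W_\sigma(P,y)=\sum_{k=1}^p\Big[(y_k-D_k)^2+\sigma^2\big(S(P,y_k)-\eta_ky_k^p\big)^2\Big],$$

$$\Psi_\sigma(P,y^1,\dots,y^L)=J(P)+\sum_{l=1}^LW_\sigma(P,y^l).$$

We consider $\Psi_\sigma$ on the compact set $Q_L$ where $(P,y^l)\in Q$ for all $l$.

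**Lemma 3.2** *There are an even integer $L$ and rational numbers $\eta_k$ and $D_k\in[Y_k-1,Y_k+1]$ such that, for every $\sigma^2\in[\delta,1]$, the function $\Psi_\sigma$ has a unique minimizer on $Q_L$. It has the form $(P^\sigma,y^\sigma,\dots,y^\sigma)$ with $P^\sigma\in V$. The minimum value $\psi_\sigma$ is at most $T$, and $\psi_1$ is rational.*

*Proof* Let $\ell_k$ be the linear part of $S(\cdot,Y_k)$. Since the $Y_k$ are distinct, $\ell_1,\dots,\ell_p$ are linearly independent. Hence there are rational $\mu_k$ with

$$J(P)-J(P^\circ)=-2\sum_k\mu_k\ell_k(P-P^\circ).$$

Put $\eta_k^\circ=S(P^\circ,Y_k)/Y_k^p$. For a given $L$, define successively

$$\eta_k=\eta_k^\circ-\frac{\mu_k}{LY_k^p},\qquad M_k(P,y)=S(P,y)-\eta_ky^p,\qquad D_k=Y_k+\frac{\mu_k}L\,\partial_yM_k(P^\circ,Y_k).$$

Then $M_k(P^\circ,Y_k)=\mu_k/L$. At $(P^\circ,Y,\dots,Y)$, the derivative of $\Psi_1$ in $P$ is

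$$-2\sum_k\mu_k\ell_k+L\sum_k2(\mu_k/L)\ell_k=0,$$

and its derivatives in the $y^l_k$ vanish by the choice of $D_k$. So this point is stationary for $\Psi_1$. Also, $D-Y$ and $\eta-\eta^\circ$ are $O(1/L)$. All constants below are independent of $L$ and $\sigma$.

Let $W^\circ_\sigma$ be $W_\sigma$ with $(D,\eta)$ replaced by $(Y,\eta^\circ)$. On $Q$,

$$S(P,y_k)-\eta_k^\circ y_k^p=\ell_k(P-P^\circ)+O(|y_k-Y_k|).$$

Since the $\ell_k$ are independent and $\sigma^2\ge\delta$, there is $\kappa>0$ such that

$$W_\sigma^\circ(P,y)\ge4\kappa\|(P-P^\circ,y-Y)\|^2\quad\text{on }Q.$$

Both sides vanish at the interior point $(P^\circ,Y)$, so the Hessian of $W^\circ_\sigma$ there is at least $8\kappa I$. The Hessian of $W_\sigma$ is polynomial in $(P,y,D,\eta,\sigma^2)$. Consequently there is a fixed ball $U\subset Q$ centered at $(P^\circ,Y)$ on which $W_\sigma$ is strictly convex for all large $L$ and all $\sigma^2\in[\delta,1]$. We take $U$ so small that $P\in V$ on $U$.

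We next show that all minimizers lie in this region. Uniformly on $Q$, the numbers $\sqrt{W_\sigma}$ and $\sqrt{W^\circ_\sigma}$ are norms of vectors that differ by $O(1/L)$. Thus

$$W_\sigma(P,y)\ge2\kappa\|(P-P^\circ,y-Y)\|^2-O(L^{-2}),\qquad W_\sigma(P^\circ,Y)=O(L^{-2}).$$

The second estimate gives $\psi_\sigma\le J(P^\circ)+O(1/L)$, which is at most $T$ for large $L$. By the first, every minimizer satisfies

$$2\kappa\sum_{l=1}^L\|(P-P^\circ,y^l-Y)\|^2\le\sqrt5\,\|P-P^\circ\|+O(1/L)\le\kappa L\|P-P^\circ\|^2+O(1/L).$$

The term $\kappa L\|P-P^\circ\|^2$ is at most half the left side, so the left side is $O(1/L)$.

For large even $L$, every minimizer therefore lies in the convex set where $(P,y^l)\in U$ for all $l$. On that set $\Psi_\sigma$ is strictly convex, so the minimizer is unique. Symmetry in $l$ gives $y^1=\dots=y^L$. For $\sigma=1$, the minimizer is the rational stationary point found above. □

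### 3.2 Construction of the Network

Given a basic system in $N$ variables, we build a grid network with an integer $\alpha\ge8\beta$. All row trips have demand 1.

**Rows.** There are three kinds.

- Each variable $z_i$ has a *variable row*, with one trip along its full length.
- Each addition has a *sum row*, with a *left trip* and a *right trip* whose extents are given below. The trips in variable rows and sum rows are called *active*, and $G$ denotes their number.
- Each active trip has $q-1$ *auxiliary rows* of its own, each with one full-length trip. These rows are divided into classes of sizes $w_1,\dots,w_p$. An active trip and its auxiliary trips form a *family* of $q$ trips.

**Test pairs.** These are pairs of columns with demand 1 on each column. A *comparison* of two rows is a test pair with coefficients $1$ and $-1$ on those rows and all other coefficients zero, including $\gamma_0$.

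- Each power equation has one test pair, with its constant $\gamma_0$, its coefficients on the variable rows, and zero on the other rows.
- Any two consecutive rows in a class of auxiliary rows are compared.
- For an addition $z_i+z_j=z_k$, three consecutive pairs compare its sum row with the rows of $z_i$, $z_k$ and $z_j$, in that order. The left trip runs from the left edge of the grid to the end of the middle pair. The right trip runs from the start of the middle pair to the right edge.

The three comparisons of a sum row thus meet the left trip alone, both trips, and the right trip alone.

**Balancing pairs.** For each family and each $k\in\langle1,p\rangle$, there are $L/2$ pairs with demand $D_k$ on each column. They have $\gamma_0=\eta_k$, coefficient 1 on the $q$ rows of the family, and zero on the other rows. They are placed to the right of all test pairs if the active trip is a right trip, and to the left of all test pairs otherwise.

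With this placement, the family's trips are alone in their rows where they cross its balancing pairs. If their flows are $\xi$, then (5) and (9) show that a balancing column of type $k$ with flow $y$ has

$$g_r=\pm\big(S(P(\xi),y)-\eta_ky^p\big).\tag{10}$$

A family together with its $pL$ balancing column trips is called a *block*. The $G$ blocks and the test columns partition the trips.

**Proposition 3.1** *Suppose that the solution set $Z$ of the basic system, possibly empty, lies in $[0,B]^N$. For every admissible distribution, the following hold.*

(i) *For each $z\in[0,B]^N$ satisfying the additions, there is a flow $h(z)$, continuous in $z$ and equal to $z$ on the variable rows, such that*

$$f_1\big(h(z),\bar C(h(z))\big)\le G\psi_\sigma+2\sigma^2\|e(z)\|^2.$$

*Here $e(z)$ is the vector of errors in the power equations.*

(ii) *We have $f_1(h,u)\ge G\psi_\sigma$ for all $(h,u)\ge0$. Equality implies $h=h(z)$ for some $z\in Z$.*

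*Proof* (i) For an addition $z_i+z_j=z_k$, give the left and right trips the flows $z_i$ and $z_j$. For each family, solve (7) with $P=P^\sigma$ and $\xi_0$ equal to the active flow, and give the auxiliary trips of class $i$ the flow $s_i$. Give test columns the flow 1, and balancing columns of type $k$ the flow $y_k^\sigma>0$. This defines $h(z)$, which is continuous by Lemma 3.1.

By (6), $g_r=0$ for all row trips. Lemma 2.1(i), (9) and (10) show that each block contributes at most $\psi_\sigma$. Comparisons contribute zero. The two columns of a power equation together contribute at most $2\sigma^2$ times its squared error.

(ii) Let $\rho$ be the sum of $\rho_r$ over one block. Denote its row flows by $\xi$ and its column flows by $y^l_k$. If $\rho>T$, then $\rho>\psi_\sigma$. Otherwise Lemma 2.1(ii) applies to its row trips, and Lemma 2.1(iii) applies to its columns, because $D_k\ge8\beta-1\ge7\beta$. We obtain

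$$T\ge\rho\ge\Psi_\sigma(P(\xi),y^1,\dots,y^L).$$

In particular, $J(P(\xi))\le T$ and $|y^l_k-Y_k|\le\sqrt T+1\le2\beta$, so this point belongs to $Q_L$. By Lemma 3.2, $\rho\ge\psi_\sigma$, and equality requires $P(\xi)=P^\sigma$ and $y^l=y^\sigma$ for all $l$. Summing over the blocks proves the lower bound.

Suppose that $f_1(h,u)=G\psi_\sigma$. Then equality holds in every block, and every test column has $\rho_r=0$. By Lemma 2.1, each test column has flow 1 and $g_r=0$.

Let $z$ be the flows of the variable rows. By (5), $z$ satisfies the power equations, and compared rows carry equal flows at their comparison. The three comparisons of a sum row force its left flow to be $z_i$, its right flow to be $z_j$, and their sum to be $z_k$. Hence $z\in Z$, and all active flows lie in $[0,B]$. The auxiliary flows are constant on each class and solve (7) with $P=P^\sigma$. Uniqueness in Lemma 3.1 gives $h=h(z)$. □

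We can now prove the main result.

**Theorem 3.1** *Let $p\ge2$ be an integer, $\theta\in(0,1)$ and $\delta\in(0,1]$. For every nonempty compact semialgebraic set $K\subset R^n_+$, there is a BPR network of degree $p$, with $n$ marked links and a random factor $\omega\in[-1,1]$, such that:*

(i) *the network is planar and acyclic, each OD pair has exactly one path, the demand is deterministic, and all capacities lie in $[\theta,1]$;*

(ii) *for every distribution of $\omega$ with variance at least $\delta$, the map $\pi$ is a homeomorphism from $H_1$ onto $K$.*

*Proof* Take the basic system of Lemma 2.2(ii). Its solution set $Z$ is compact, so $Z\subset[0,B]^N$ for some integer $B\ge1$. Build the network above, which does not depend on the distribution. Since $Z$ is nonempty, Proposition 3.1 gives

$$\min f_1=G\psi_\sigma,\qquad H_1=\{h(z):z\in Z\}.$$

The map $z\mapsto h(z)$ is continuous and injective on the compact set $Z$, hence a homeomorphism onto $H_1$. Mark one horizontal connecting link in each of the first $n$ variable rows. Then $\pi(h(z))=(z_1,\dots,z_n)$, and Lemma 2.2(ii) completes the proof. □

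Together with Proposition 2.1(i), this yields a complete description.

**Corollary 3.1** *Fix an integer $p\ge2$ and $\theta\in(0,1)$. For $K\subset R^n_+$, the following are equivalent.*

(i) *$K$ is nonempty, compact and semialgebraic.*

(ii) *$K=\pi(H_1)$ for some BPR network of degree $p$ with finitely many scenarios.*

(iii) *$K=\pi(H_1)$ for some grid network of degree $p$ with two equally likely scenarios and capacities in $\{\theta,1\}$.*

**Remark 3.1** The set $K$ survives Monte Carlo sampling. If the variance of $\omega$ exceeds $\delta$, then almost surely the empirical distributions of all sufficiently large independent samples are admissible. Each of the sampled problems then has predicted set exactly $K$.

**Remark 3.2** Theorem 3.1 also holds when $\phi_1^2$ is replaced by any continuous $\varphi$ with $\min(a,b)^2\le\varphi(a,b)\le b^2$ for $a\ge0$. Indeed, the new objective is at least $f_1$, and the upper bound in Proposition 3.1(i) used only the bound by $b^2$. An example is $\varphi(a,b)=b^2-(b-\tau a)_+^2$ with $\tau\ge1$. Up to the factor $2\tau$, it gives Fukushima's regularized gap function [16] on the orthant.

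## 4 Complexity, Error Bounds and Other NCP Functions

In this section, the grid networks have two equally likely scenarios $\omega=\pm1$. Thus $\sigma=\delta=1$, and all capacities lie in $\{\theta,1\}$.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the truth of existential sentences over the real numbers. It contains NP. We use the following $\exists\mathbb R$-complete problem, called ETR-INV [12, Definition 5 and Theorem 7 in the arXiv version]: decide whether a system of equations of the forms $z_i=1$, $z_i+z_j=z_k$ and $z_iz_j=1$ has a solution with every variable in $[\frac12,2]$.

**Theorem 4.1** *Fix an integer $p\ge2$. Consider BPR networks of degree $p$ with rational data and explicitly listed routes and scenarios.*

(i) *Deciding whether $\min f_1$ is at most a given rational number is $\exists\mathbb R$-complete.*

(ii) *Deciding whether $H_1$ contains two elements with different link flows is $\exists\mathbb R$-hard.*

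*Both statements hold already for grid networks with two equally likely scenarios and any fixed rational $\theta\in(0,1)$.*

*Proof* For membership in (i), introduce a variable for each minimum in $f_1$. The equation $s=\min(a,b)$ is equivalent to $s\le a$, $s\le b$ and $(s-a)(s-b)=0$.

For hardness, take an instance of ETR-INV. Add a variable $z_0$ with $z_0^2=z_0$, and replace each right side 1 by $z_0$. Impose $z_0/2\le z_i\le2z_0$ by equations with nonnegative slack variables. This quadratic system has exactly one nonnegative solution with $z_0=0$. Its solutions with $z_0=1$ correspond to those of the instance.

All variables in a solution are at most 2. Lemma 2.2(i) therefore gives a basic system for which we can take $B=p+4$. The constants of Sect. 3.1 now depend only on $p$, so the network has rational data and is constructed in polynomial time.

By Proposition 3.1, $H_1$ is a singleton if the instance is unsolvable. Otherwise, both 0 and 1 occur as flows in the row of $z_0$. This proves (ii).

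For (i), add the equation $z_0=1$ before building the network. By Proposition 3.1, the instance is solvable exactly when $\min f_1\le G\psi_1$. This threshold is rational by Lemma 3.2. □

The problem in (i) is therefore not in NP unless $\mathrm{NP}=\exists\mathbb R$. For $p=1$ it is in NP: one guesses a polyhedron from the proof of Proposition 2.1(iii) and solves a convex quadratic program in polynomial time [17].

The next example limits any quantitative form of the coercivity result in [1].

**Example 4.1** Apply Lemma 2.2(i) to

$$z_{i+1}=z_i^2\quad(i\in\langle0,m-1\rangle),\qquad z_m=0,$$

and build the network with $B=p+2$. It has $O(m)$ OD pairs, and its data come from a finite set independent of $m$. By Proposition 3.1, its ERM flow is unique and vanishes on the row of $z_0$.

For $s\in(0,1]$, take $z_i=s^{2^i}$. Only the last equation is violated, with error $s^{2^m}$. Let $X^*$ be the set of minimizers of $f_1$. Proposition 3.1(i) gives points $x(s)\ge0$, converging to a point of $X^*$ as $s\to0$, with

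$$\operatorname{dist}(x(s),X^*)\ge s,\qquad f_1(x(s))-\min f_1\le2s^{2^{m+1}}.$$

Hence a bound $\operatorname{dist}(x,X^*)\le\kappa(f_1(x)-\min f_1)^\nu$ can hold near $X^*$ only if $\nu\le2^{-m-1}$, whatever the constant $\kappa$. At $s=1/2$, one link flow is wrong by $1/2$ although the objective gap is at most $2^{1-2^{m+1}}$.

The balancing argument does not apply to the two FB functions. For them we prove an approximate version of Theorem 3.1.

**Theorem 4.2** *Let $p\ge2$ be an integer, $\theta\in(0,1)$ and $i\in\{2,3\}$. For every nonempty compact $K\subset R^n_+$ and every $\varepsilon>0$, there is a grid network with two equally likely scenarios whose predicted set $\pi(H_i)$ is within Hausdorff distance $\varepsilon$ of $K$.*

*Proof* Finite sets are dense in the Hausdorff metric, so we may assume $K=\{z^1,\dots,z^m\}$ and $\varepsilon<1/2$. Let $e^j$ be the $j$th unit vector of $R^m$, and apply Lemma 2.2(ii) to $\{(z^j,e^j):j\in\langle1,m\rangle\}$.

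Build the network of Sect. 3.2 without auxiliary rows, their comparisons, or balancing pairs. Replace each test pair by $L$ consecutive copies, with both trips of a sum row passing through all copies of the middle comparison. Take $\alpha=L$, and mark links as in Theorem 3.1.

Let $\xi$ be the vector of row-trip flows. When all column flows equal 1, exactly $m$ vectors $\xi^1,\dots,\xi^m$ make every expression (5) vanish. Here $\xi^j$ has marked flows $z^j$. The trips $r_1,\dots,r_m$ representing the $m$ added coordinates carry the flows $e^j$.

We now choose the row demands. Give every row trip other than $r_1,\dots,r_m$ a common demand $D$ exceeding all coordinates of all $\xi^j$. Let $A_j$ be the sum of $(D-\xi^j_r)^2$ over these trips. Give $r_j$ the demand $A_j/2+2+s_j$, where $s\in[-1,1]^{m-1}\times\{0\}$. The vector $d(s)$ of row demands satisfies

$$d(s)\ge\xi^j,\qquad\|d(s)-\xi^j\|^2=b(s)-2s_j,\qquad\text{where } b(s)=\sum_kd_{r_k}(s)^2-3.$$

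Let $\kappa=1$ if $i=2$, and $\kappa=\lambda$ if $i=3$. For $a\ge0$ we have $|\phi_i(a,b)|\ge\kappa(-b)_+$, which gives

$$f_i(h,u)\ge\kappa^2\|(d(s)-\xi)_+\|^2.\tag{11}$$

For $b\le0<a$ we have $|\phi_i(a,b)-\kappa b|\le b^2/(2a)$. Take $\xi=\xi^j$, all column flows 1 and $u=\bar C(h)\ge L$. Every $g_r$ vanishes, and only the row demands contribute to the objective. At this point,

$$f_i(h,u)=\kappa^2(b(s)-2s_j)+O(1/L),\tag{12}$$

uniformly in $s$. Let $T_0$ bound these values for all $j$, $s$ and $L$.

By [1, (4)], $f_1\le c_0f_i$ for a constant $c_0$ depending only on $\phi_i$. Thus $f_i\le T_0$ implies $f_1\le T:=c_0T_0$. For large $L$, Lemma 2.1(ii) bounds $\xi$ on this sublevel set, independently of $L$ and $s$. Among the copies of each test, some column has $\rho_r\le T/L$. Lemma 2.1(iii), applied with $T/L$, shows that its flow $y$ satisfies $(y-1)^2+g_r^2\le T/L$. Passing to convergent subsequences in (5), we conclude that

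$$\min_j\|\xi-\xi^j\|\to0\quad\text{as }L\to\infty,\text{ uniformly over }s\text{ and }\{f_i\le T_0\}.\tag{13}$$

Let $V_j(s)$ be the minimum of $f_i$ subject to $\|\xi-\xi^j\|\le\varepsilon$. For fixed $L$, the function $f_1$ is coercive by [1, Remark 3.1], and $\sqrt{f_1}$ is 1-Lipschitz in the demand. Hence $f_i$ is coercive uniformly in $s$, so $V_j$ is attained and continuous. By (11)–(13), $V_j(s)\to\kappa^2(b(s)-2s_j)$ uniformly. Therefore

$$V_m(s)-V_j(s)\to2\kappa^2s_j\quad\text{uniformly},\qquad j<m.$$

For large $L$, the $j$th difference is negative on the face $s_j=-1$ and positive on the face $s_j=1$. By the Poincaré–Miranda theorem [18], continuous functions with these signs have a common zero in the cube. At that $s$, all $V_j(s)$ are equal; for $m=1$ no choice is needed.

By (13), for large $L$ every global minimizer has $\xi$ within $\varepsilon$ of some $\xi^j$. Since the $V_j(s)$ are equal, each of these $m$ neighborhoods contains a global minimizer. Passing to the marked flows proves the theorem. □

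These results concern the worst case. The constants in Lemma 3.1 are very large, the number of OD pairs grows with the description of $K$, and the capacities are correlated through one random factor. The construction also uses the fact that (3) penalizes violations of demand instead of forbidding them, so it makes no claim about formulations that enforce flow conservation. We leave open whether Corollary 3.1 holds exactly for the two FB functions, and whether universality holds for a single OD pair with all paths available.
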